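# A Short Proof and a Correction of Second-Order Optimality Conditions Under Benson Proper Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yu stated a second-order Kuhn–Tucker rule for Benson proper efficient solutions of generalized convex set-valued problems whose objective space is ordered by a cone with a compact base. The rule is false as printed. Assuming also that the epiderivative has nonempty domain, we prove its Fritz John form by a single separation, and obtain the printed conclusion under Slater's condition. We then determine exactly when the printed conclusion holds. Short proofs are also given for the accompanying multiplier-free necessary conditions and the sufficient conditions.

## 1. Introduction

Optimality conditions for set-valued problems are commonly expressed through tangent sets to a graph or an epigraph. Corley [1] worked with contingent derivatives, and Jahn and Rauh [2] with contingent epiderivatives. Li and Chen [3] obtained higher-order conditions for Henig efficiency. Wang and Li [4] introduced generalized higher-order epiderivatives, in which the translated epigraph is replaced by the cone it generates. For proper efficiency in the sense of Benson [5], Chen and Rong [6] and Li [7] proved scalarization and Lagrange multiplier theorems, and Sheng and Liu [8] studied Fritz John conditions. Recently, García-Castaño and Melguizo-Padial [9] treated nonconvex problems by using convex processes as multipliers.

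Wang and Yu [10] applied the epiderivatives of [4] to Benson proper efficiency. Their main result, [10, Theorem 5.3], is a second-order Kuhn–Tucker rule with a strictly positive multiplier for the objective. Their argument first establishes a multiplier-free condition by means of interior tangent cones. It then obtains convexity of the range of the epiderivative by the method of [3], uses structural properties of second-order tangent sets, and refers to the proof in [8] for the multipliers.

That theorem cannot be proved as printed. It omits a constraint qualification, and it allows directions in which the epiderivative is empty. Each omission yields a counterexample (Example 5.4). Under the hypotheses of [10] and nonemptiness of the epiderivative, we prove that multipliers exist, not both zero, with the objective multiplier either strictly positive or zero. Slater's condition excludes zero (Theorem 5.3). Theorem 5.5 replaces Slater's condition by a necessary and sufficient one, so every instance in which the printed conclusion is true is covered. We know of no earlier correction.

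The simplification is to separate before differentiating. We separate an open convex set from the cone generated by the values of the problem, whose convexity is immediate from the hypothesis. One inequality then gives both the second-order condition and complementary slackness. This proof needs no interior tangent cones, no convexity of tangent sets, no scalarization theorem and no preliminary multiplier-free condition. Its only external tool is the Hahn–Banach theorem.

The ingredients are known. Separation in the image space and the use of Slater's condition are classical; see [7, 11]. Enlarging a base of the ordering cone is the device of Henig [12] and of Borwein and Zhuang [13], and was used for optimality conditions in [3, 14]. The rescaling (3.1) and the feasibility computation in Lemma 5.1 both occur in [10].

Section 2 fixes the notation and the two problems. Section 3 proves the few facts about epiderivatives that we need. Section 4 treats a fixed constraint set. Section 5, which does not depend on Section 4, treats set-valued constraints and contains the main theorem.

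## 2. Preliminaries

The spaces $X,Y,Z$ are real and normed. The cones $C\subset Y$ and $D\subset Z$ are nontrivial, closed, convex and pointed, and $\operatorname{int}D\ne\emptyset$. We write $\operatorname{cone}S=\{ts: t\ge0,\ s\in S\}$ and

$$C^+=\{\phi\in Y^*:\phi\ge0\text{ on }C\},\qquad C^{+i}=\{\phi\in Y^*:\phi>0\text{ on }C\setminus\{0\}\}.$$

The cone $D^+$ is defined like $C^+$. A *base* of $C$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$.

Given $E\subset X$, $F:E\to2^Y$ and $G:E\to2^Z$, we consider the problems

$$\min F(x)\quad\text{s.t. }x\in E,\tag{OP}$$

$$\min F(x)\quad\text{s.t. }x\in K:=\{x\in E:G(x)\cap(-D)\ne\emptyset\}.\tag{SOP}$$

Fix $x_0\in E$ and $y_0\in F(x_0)$. For (SOP), as in [10], fix also $z_0\in G(x_0)\cap(-D)$. Put $\operatorname{epi}F=\{(x,y):x\in E,\ y\in F(x)+C\}$, and for $S=E$ or $S=K$ put

$$F(S)=\bigcup_{x\in S}F(x),\qquad Q_S=\operatorname{cone}(F(S)+C-y_0).$$

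*Definition 2.1* (see [5, 10]). The pair $(x_0,y_0)$ is a *Benson proper efficient element* of (OP) if $\operatorname{cl}Q_E\cap(-C)=\{0\}$, and of (SOP) if $\operatorname{cl}Q_K\cap(-C)=\{0\}$.

*Definition 2.2* (see [10]). The map $F$ is *generalized $C$-convex* at $(x_0,y_0)$ if the cone $A_F:=\operatorname{cone}(\operatorname{epi}F-(x_0,y_0))$ is convex.

The sets generating $Q_S$ and $A_F$ contain $0$, so each element of these cones is a strictly positive multiple of a generator. Consequently,

$$Q_S+C\subset Q_S,\qquad A_F+(\{0\}\times C)\subset A_F.\tag{2.1}$$

**Lemma 2.3** (Hahn–Banach). *Let $P$ be a convex cone containing $0$ in a real normed space, and let $S$ be a nonempty convex set. Suppose that $S$ is open and misses $P$, or that $S$ is compact and misses $\operatorname{cl}P$. Then some continuous linear functional is nonnegative on $P$ and negative on $S$.*

Indeed, in both cases [15, Theorem 3.4] gives $\ell$ and $\gamma$ with $\ell(s)<\gamma\le\ell(p)$ for all $s\in S$ and $p\in P$. Taking $p=0$ gives $\gamma\le0$, and scaling $p$ gives $\ell(p)\ge0$.

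## 3. Properties of Generalized Second-Order Adjacent Epiderivatives

*Definition 3.1* (see [4, 10]). Let $d\in X\times Y$. The *generalized second-order adjacent epiderivative* $G\text{-}D^{b(2)}F(x_0,y_0,d)$ is the set-valued map from $X$ to $Y$ with the following graph $T_F(d)$. A point $p$ belongs to $T_F(d)$ if, for every sequence $h_n\to0^+$, there are $a_n\in A_F$ with $(a_n-h_nd)/h_n^2\to p$.

Since $A_F$ is a cone, we may divide $a_n$ by $h_n$. Thus $p\in T_F(d)$ if and only if, for every sequence $h_n\to0^+$, there are $p_n\to p$ with

$$d+h_np_n\in A_F.\tag{3.1}$$

**Proposition 3.2.**

(i) *If $T_F(d)\ne\emptyset$, then $0\in T_F(d)$. If in addition $A_F$ is convex, then $A_F\subset T_F(d)$.*

(ii) *If $d\in\{0\}\times C$, or if $A_F$ is convex and $d\in A_F$, then $A_F\subset T_F(d)$.*

*Proof.* (i) By (3.1), $d\in\operatorname{cl}A_F$. Given $h_n\to0^+$, we can therefore choose $r_n$ with $\|r_n\|\le1/n$ and $d+h_nr_n\in A_F$. Hence $0\in T_F(d)$. If $A_F$ is convex and $p\in A_F$, then $d+h_n(r_n+p)\in A_F$, so $p\in T_F(d)$.

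(ii) By (2.1) or by convexity, $d+A_F\subset A_F$. Take $p_n=p$ in (3.1). $\square$

Part (ii) corresponds to [10, Propositions 3.3(ii) and 3.4]. The main theorem uses only the first assertion of (i).

## 4. Second-Order Optimality Conditions of (OP)

We begin with a fixed constraint set, where the range of the epiderivative can be compared directly with $Q_E$.

**Theorem 4.1.** *Let $(x_0,y_0)$ be a Benson proper efficient element of (OP), let $(u,v)\in X\times(-C)$, and let $M$ be the range of $G\text{-}D^{b(2)}F(x_0,y_0,u,v)$.*

(i) *The set $M$ misses $-C\setminus\{0\}$.*

(ii) *If $C$ is locally compact, $F$ is generalized $C$-convex at $(x_0,y_0)$, and $M\ne\emptyset$, then $\inf\phi(M)=0$ for some $\phi\in C^{+i}$.*

*Proof.* The projection of $A_F$ on $Y$ is $Q_E$. For $y\in M$, (3.1) gives $y_n\to y$ with $v+h_ny_n\in Q_E$, and then $y_n\in Q_E$ by (2.1). Thus $M\subset\operatorname{cl}Q_E$, which proves (i).

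A nontrivial, closed, convex, pointed and locally compact cone in a normed space has a compact base $B$ [16]. In (ii), $Q_E$ is convex and its closure misses $-B$. Lemma 2.3 gives $\phi$ positive on $B$ and nonnegative on $Q_E$, hence on $M$. Finally, $0\in M$ by Proposition 3.2(i). $\square$

**Theorem 4.2.** *Suppose that $d\in\{0\}\times C$, or that $A_F$ is convex and $d\in A_F$. If some $\phi\in C^{+i}$ is nonnegative on $G\text{-}D^{b(2)}F(x_0,y_0,d)(x-x_0)$ for all $x\in E$, then $(x_0,y_0)$ is a Benson proper efficient element of (OP).*

*Proof.* By Proposition 3.2(ii), $\phi$ is nonnegative on $F(E)-y_0$, hence on $\operatorname{cl}Q_E$. It is negative on $-C\setminus\{0\}$. $\square$

*Remark 4.3.* These results give [10, Theorems 4.1–4.3 and 4.7], with two necessary provisos. Theorem 4.2 of [10] needs $M\ne\emptyset$, as Example 5.4(b) below shows when $G$ is omitted. Theorem 4.7 of [10] must be read with $\phi\in C^{+i}$, since $\phi=0$ satisfies its inequality at every point.

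## 5. Second-Order Kuhn–Tucker Type Optimality Conditions of (SOP)

We apply Section 3 to the map $(F,G)(x)=F(x)\times G(x)$, with ordering cone $C\times D$ and base point $(x_0,y_0,z_0)$. Fix $(u,v,w)\in X\times(-C)\times(-D)$ and set

$$\Delta=\bigcup_{x\in X}G\text{-}D^{b(2)}(F,G)(x_0,y_0,z_0,u,v,w+z_0)(x),$$

$$P=\operatorname{cone}\big((F,G)(E)+C\times D-(y_0,z_0)\big).$$

The cone $P$ is the projection of $A_{(F,G)}$ on $Y\times Z$, and it contains $C\times D$. By (3.1), for each $(y,z)\in\Delta$ there are $h_n\to0^+$ and $(y_n,z_n)\to(y,z)$ such that

$$(v+h_ny_n,\ w+z_0+h_nz_n)\in P\qquad(n\ge1).\tag{5.1}$$

**Lemma 5.1.** *If $(y,z)\in P$ and $z\in-D$, then $y\in Q_K$.*

*Proof.* Write $(y,z)=t(y'+c-y_0,\ z'+e-z_0)$ with $t>0$, $x\in E$, $(y',z')\in(F,G)(x)$ and $(c,e)\in C\times D$. Then $z'=z/t-e+z_0\in-D$. Hence $x\in K$ and $y\in Q_K$. $\square$

The next result is [10, Theorem 5.2], unchanged. It is not used afterwards.

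**Theorem 5.2.** *If $(x_0,y_0)$ is a Benson proper efficient element of (SOP), then no $(y,z)\in\Delta$ satisfies both $y\in-C\setminus\{0\}$ and $z+z_0\in-\operatorname{int}D$.*

*Proof.* Let $(y,z)\in\Delta$ with $z+z_0\in-\operatorname{int}D$. For large $n$, the second entry in (5.1) is

$$w+(1-h_n)z_0+h_n(z_n+z_0)\in-D.$$

Lemma 5.1 and (2.1) give $y_n\in Q_K$. So $y\in\operatorname{cl}Q_K$, which misses $-C\setminus\{0\}$. $\square$

We come to the main theorem. Hypotheses (i)–(iii) are those of [10, Theorem 5.3].

**Theorem 5.3.** *Assume that*

(i) *$C$ has a compact base $B$;*

(ii) *$(F,G)$ is generalized $C\times D$-convex at $(x_0,y_0,z_0)$;*

(iii) *$(x_0,y_0)$ is a Benson proper efficient element of (SOP);*

(iv) *$\Delta\ne\emptyset$.*

*Then there are $\phi\in C^{+i}\cup\{0\}$ and $\psi\in D^+$, not both zero, such that*

$$\inf\{\phi(y)+\psi(z):(y,z)\in\Delta\}=0,\qquad\psi(z_0)=0.\tag{5.2}$$

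*Moreover, $\phi\in C^{+i}$ if Slater's condition holds, that is, if some $(\hat y,\hat z)\in(F,G)(E)$ has $\hat z\in-\operatorname{int}D$.*

*Proof. Step 1: separation.* By (i) and (iii), the compact set $-B$ has distance $\varepsilon>0$ from $Q_K$. Let $U$ be the open unit ball of $Y$. By Lemma 5.1, the open convex set

$$O=(-B+\varepsilon U)\times(-\operatorname{int}D)$$

misses $P$, which is convex by (ii). Lemma 2.3 gives $(\phi,\psi)\ne(0,0)$ such that $\phi(y)+\psi(z)$ is nonnegative on $P$ and negative on $O$. Since $C\times D\subset P$, we have $\phi\in C^+$ and $\psi\in D^+$. Letting $z\to0$ in $-\operatorname{int}D$ shows that $\phi\le0$ on $-B+\varepsilon U$, that is, $\phi\ge\varepsilon\|\phi\|$ on $B$. So $\phi\in C^{+i}$ unless $\phi=0$.

*Step 2: passage to $\Delta$.* Take any $(y,z)\in\Delta$; one exists by (iv). Applying $(\phi,\psi)$ to (5.1) gives

$$h_n\big(\phi(y_n)+\psi(z_n)\big)\ \ge\ -\phi(v)-\psi(w)-\psi(z_0)\ \ge\ -\psi(z_0)\ \ge\ 0.$$

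Letting $n\to\infty$ gives $\psi(z_0)=0$. Dividing by $h_n$ before taking the limit gives $\phi(y)+\psi(z)\ge0$. Since $(0,0)\in\Delta$ by Proposition 3.2(i), we obtain (5.2).

*Step 3: Slater's condition.* If $\phi=0$, then $\psi\in D^+\setminus\{0\}$, so $\psi(\hat z)<0$. But $(\hat y-y_0,\hat z-z_0)\in P$ gives $\psi(\hat z)\ge\psi(z_0)=0$, a contradiction. $\square$

Theorem 5.3 of [10] asserts (5.2) with $\phi\in C^{+i}$ under (i)–(iii) alone. The following example shows that neither (iv) nor Slater's condition can simply be deleted.

*Example 5.4.* Let $X=Y=Z=E=\mathbb R$, $C=D=\mathbb R_+$ and $(x_0,y_0,z_0)=(0,0,0)$.

(a) Take the textbook problem $F(x)=\{x\}$, $G(x)=\{x^2\}$, with $(u,v,w)=(0,0,0)$. The epigraph of $(F,G)$ is convex and $K=\{0\}$, so (i)–(iii) hold. For every sequence $h_n\to0^+$,

$$h_n(-1,-1,h_n)=(-h_n,-h_n,h_n^2)\in\operatorname{epi}(F,G).$$

By (3.1), $(-1,0)\in\Delta$, so (iv) holds too. However, $\phi(-1)+\psi(0)<0$ for every $\phi\in C^{+i}$ and every $\psi$. Thus (5.2) fails whenever $\phi\in C^{+i}$.

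(b) Take $F(x)=\{0\}$, $G(x)=\{x\}$ and $(u,v,w)=(0,-1,0)$. Then (i)–(iii) and Slater's condition hold. Since $P\subset\mathbb R_+\times\mathbb R$, (5.1) would force $-1+h_ny_n\ge0$, which is impossible for large $n$. Hence $\Delta=\emptyset$, and the infimum in (5.2) is $+\infty$.

The same method identifies all cases in which the conclusion printed in [10] is true.

**Theorem 5.5.** *Assume (i) and (ii) of Theorem 5.3. There are $\phi\in C^{+i}$ and $\psi\in D^+$ satisfying (5.2) if and only if*

$$\Delta\ne\emptyset\quad\text{and}\quad\operatorname{cl}P\cap\big((-C)\times\{0\}\big)=\{(0,0)\}.\tag{5.3}$$

*Proof.* Assume (5.3). Lemma 2.3, applied to the compact set $(-B)\times\{0\}$, gives $(\phi,\psi)$ nonnegative on $P$ with $\phi>0$ on $B$. Then $\phi\in C^{+i}$, and $\psi\in D^+$ because $C\times D\subset P$. Step 2 above gives (5.2).

Conversely, (5.2) implies $\Delta\ne\emptyset$, and then $P\subset\Delta$ by Proposition 3.2(i). So $(\phi,\psi)$ is nonnegative on $\operatorname{cl}P$, whereas it is negative at $(-c,0)$ for each $c\in C\setminus\{0\}$. $\square$

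*Remark 5.6.* Assume (ii) and (iv), and let $(\phi,\psi)\in C^+\times D^+$. Step 2 and the inclusion $P\subset\Delta$ show that (5.2) holds exactly when $(\phi,\psi)$ is nonnegative on $P$. Thus the multipliers are the same for all admissible $(u,v,w)$ with $\Delta\ne\emptyset$. They are the ordinary Lagrange multipliers of (SOP).

The last result contains both sufficient conditions [10, Theorems 5.6 and 5.8].

**Theorem 5.7.** *Suppose that $d\in\{0\}\times C\times D$, or that $A_{(F,G)}$ is convex and $d\in A_{(F,G)}$. Let $\phi\in C^{+i}$ and $\psi\in D^+$ satisfy $\psi(z_0)=0$ and*

$$\phi(y)+\psi(z)\ge0\quad\text{for all }x\in K,\ (y,z)\in G\text{-}D^{b(2)}(F,G)(x_0,y_0,z_0,d)(x-x_0).$$

*Then $(x_0,y_0)$ is a Benson proper efficient element of (SOP).*

*Proof.* Let $x\in K$ and $y\in F(x)$, and choose $z\in G(x)\cap(-D)$. By Proposition 3.2(ii), $(x-x_0,y-y_0,z-z_0)\in T_{(F,G)}(d)$. Hence $\phi(y-y_0)\ge-\psi(z)\ge0$. So $\phi$ is nonnegative on $\operatorname{cl}Q_K$, while it is negative on $-C\setminus\{0\}$. $\square$

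## References

[1] H. W. Corley, "Optimality conditions for maximizations of set-valued functions," *Journal of Optimization Theory and Applications*, vol. 58, pp. 1–10, 1988.

[2] J. Jahn and R. Rauh, "Contingent epiderivatives and set-valued optimization," *Mathematical Methods of Operations Research*, vol. 46, pp. 193–211, 1997.

[3] S. J. Li and C. R. Chen, "Higher order optimality conditions for Henig efficient solutions in set-valued optimization," *Journal of Mathematical Analysis and Applications*, vol. 323, pp. 1184–1200, 2006.

[4] Q. L. Wang and S. J. Li, "Generalized higher-order optimality conditions for set-valued optimization under Henig efficiency," *Numerical Functional Analysis and Optimization*, vol. 30, pp. 849–869, 2009.

[5] H. P. Benson, "An improved definition of proper efficiency for vector maximization with respect to cones," *Journal of Mathematical Analysis and Applications*, vol. 71, pp. 232–241, 1979.

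[6] G. Y. Chen and W. D. Rong, "Characterizations of the Benson proper efficiency for nonconvex vector optimization," *Journal of Optimization Theory and Applications*, vol. 98, pp. 365–384, 1998.

[7] Z. F. Li, "Benson proper efficiency in the vector optimization of set-valued maps," *Journal of Optimization Theory and Applications*, vol. 98, pp. 623–649, 1998.

[8] B. H. Sheng and S. Y. Liu, "On the generalized Fritz John optimality conditions of vector optimization with set-valued maps under Benson proper efficiency," *Applied Mathematics and Mechanics*, vol. 23, pp. 1289–1295, 2002.

[9] F. García-Castaño and M. Á. Melguizo-Padial, "Process-based Lagrange multipliers for nonconvex set-valued optimization," arXiv:2602.06186, 2026.

[10] Q. Wang and G. Yu, "Second-order optimality conditions for set-valued optimization problems under Benson proper efficiency," *Abstract and Applied Analysis*, vol. 2011, Article ID 432963, 16 pages, 2011.

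[11] J. Jahn, *Vector Optimization*, Springer, Berlin, 2004.

[12] M. I. Henig, "Proper efficiency with respect to cones," *Journal of Optimization Theory and Applications*, vol. 36, pp. 387–407, 1982.

[13] J. M. Borwein and D. Zhuang, "Super efficiency in vector optimization," *Transactions of the American Mathematical Society*, vol. 338, pp. 105–122, 1993.

[14] X.-H. Gong, H.-B. Dong, and S.-Y. Wang, "Optimality conditions for proper efficient solutions of vector set-valued optimization," *Journal of Mathematical Analysis and Applications*, vol. 284, pp. 332–350, 2003.

[15] W. Rudin, *Functional Analysis*, 2nd edition, McGraw-Hill, New York, 1991.

[16] V. L. Klee, "Separation properties of convex cones," *Proceedings of the American Mathematical Society*, vol. 6, pp. 313–318, 1955.
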